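# Generalizable Digital Clinical Trials without Transportability: Randomized Run-In Designs and Their Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A trial that borrows controls from electronic medical records (EMRs) must still learn the treated outcome from volunteers. When volunteering depends on unmeasured effect modifiers, no eligibility rule, allocation rule or amount of EMR data removes the resulting bias. We show that a different design variable can remove it. The trial randomizes the length of its run-in period, which strengthens selection by known amounts, and then extrapolates back to no selection. We assume that each patient withdraws at a constant personal rate, which may depend arbitrarily on the potential outcomes.

Suppose every patient completes the shortest run-in with probability at least $1/\Gamma$. We determine the minimax mean squared error for the population average treatment effect over all adaptive designs with $n$ participants. It has exact order $(\log n/n)^{(4/\pi)\arctan\Gamma^{-1/2}}$ when run-in lengths are integers. It is nearly parametric, $n^{-1}\exp\{(4+o(1))\sqrt{\log\Gamma\,\log n/\pi}\}$, when they vary continuously. In each case one design is optimal for all $\Gamma$. It yields a confidence interval that needs no sensitivity parameter, is valid in finite samples, and shrinks at the optimal rate. A polynomial rate survives an unknown common time trend in the withdrawal rates.

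## 1 INTRODUCTION

### 1.1 Motivation and Contribution

Ruan, Wang, Wang and Wei (2024) design digital clinical trials whose conclusions should apply to the general population recorded in an EMR database. Their designs adapt enrollment proportions and treatment probabilities across strata. If participants and non-participants with the same covariates have the same mean potential outcomes, the population effect can be estimated at the parametric rate.

This transportability condition is doubtful, because patients decide whether to take part. Ruan et al. describe its failure by two bias functions. The control-arm bias $u(0,X)$ can be measured against the EMR. The treatment-effect bias $\delta(X)$ cannot, since the EMR contains no treated patients. They therefore ask the analyst for a bound on $\delta$, and the conclusion of their case study depends on that bound. This leaves a basic question. *Can a digital trial be designed to learn the population effect when participation depends on unmeasured effect modifiers?*

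A platform cannot make reluctant patients enroll. It can, however, keep willing patients a little longer in the phase before randomization, so that the same selection acts on them again. The trial then observes how outcomes change as selection becomes stronger. We show that this is enough to recover the outcome under no selection. Our contributions are as follows.

*Methodologically*, we introduce randomized run-in designs for staged enrollment (Section 4.1) and continuous monitoring (Section 4.2). Neither design uses a sensitivity bound. The estimators are explicit weighted means. The weights are built so that an upper bound on their remaining bias can itself be estimated.

*Theoretically*, we find the minimax risk over all adaptive designs in both settings (Theorems 1 and 2). A conventional design has an error floor that no sample size reduces (Proposition 1). With continuous monitoring, unmeasured selection costs only a factor $n^{o(1)}$, and we determine the sharp constant in its exponent. One confidence interval attains the optimal rate for every strength of selection at once (Theorem 3).

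*For applications*, the price is an assumption about how selection repeats. It is a substantive assumption, although the concurrent controls allow it to be tested against the EMR. We also bound the error when it holds only approximately, or only up to an unknown time trend (Theorem 4).

### 1.2 Related Literature

Our work belongs to the literature on generalizing trials under unmeasured effect modification. The usual response is sensitivity analysis (Nie et al., 2021; Dahabreh et al., 2023), whose intervals do not shrink to a point. Ruan et al. (2024), Rosenman and Miratrix (2022), and Epanomeritakis and Viviano (2025) choose experiments to complement possibly biased external evidence. We address the bias of the trial sample itself.

Varying participation in order to learn about selection is an old idea. It underlies the use of past availability and callbacks in surveys (Politz and Simmons, 1949; Alho, 1990; Behaghel et al., 2015), randomized follow-up effort (DiNardo et al., 2021), selective trials (Chassang et al., 2012), and extrapolation of marginal treatment effects (Mogstad et al., 2018). Our withdrawal model is the classical frailty or shared-parameter model (Lancaster, 1979; Wu and Carroll, 1988), with the joint law of frailty and outcomes left unrestricted. Run-in periods are usually regarded as a threat to generalizability (Pablos-Méndez et al., 1998).

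Amplifying an error and extrapolating it away is the idea behind SIMEX (Cook and Stefanski, 1994) and quantum zero-noise extrapolation (Temme et al., 2017). For the latter, Mohammadipour and Li (2025) obtain sufficient sample sizes of order $\epsilon^{-2-c}$ for accuracy $\epsilon$, using amplification factors in a fixed interval. Kumar (2026) shows that curvature bounds alone leave an error floor.

Our proofs draw on stable analytic continuation (Demanet and Townsend, 2019; Batenkov et al., 2019). Brown and Grabovsky (2024) show that completely monotone functions can be extrapolated to the right with an explicit exponent, but not to the left. We extrapolate to the left, which a bound on the withdrawal rate makes possible. Pairing linear estimators with two-point lower bounds through complex analysis follows Polyanskiy et al. (2017) and Polyanskiy and Wu (2019). Our rational functions are of the type used by Newman (1964). Chebyshev bounds like Proposition 1 also occur in panel data models (Davezies et al., 2021). To our knowledge, the designs, the two minimax rates and the adaptive interval below are new.

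## 2 PROBLEM SETUP

A patient from the general population has covariates $X$ and potential outcomes $Y(0),Y(1)\in[0,1]$. The target is
$$\tau=\mathbb E[Y(1)-Y(0)].$$
The EMR provides $N\ge n$ independent copies of $(X,Y(0))$, independent of the trial. Their mean outcome is $\bar Y_0$.

An invited patient passes through a *run-in* before randomization. Time is scaled so that the mandatory enrollment procedure takes one unit. Let $L$ be the time at which the patient would withdraw if never randomized. Withdrawal is final. A patient with $L\ge s$ may be randomized at a time $s\in\mathbb T$, where $\mathbb T\subseteq[1,\infty)$ is the set of allowed run-in lengths. The trial then observes the assignment $D$ and the outcome $Y=Y(D)$, and learns nothing more about $L$. As the notation implies, the run-in does not change the potential outcomes.

**Assumption 1 (Replicable selection).** *Each patient has an unobserved $\theta\in[0,1]$ such that*
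$$\mathbb P\big(L\ge s\mid X,Y(0),Y(1),\theta\big)=\theta^s,\qquad s\in\mathbb T.$$

**Assumption 2 (Positivity).** *$\theta\ge1/\Gamma$ almost surely, where $\Gamma>1$.*

The joint law of $(X,Y(0),Y(1),\theta)$ is otherwise arbitrary. Let $\mathcal P$ be the set of laws satisfying Assumption 1, and $\mathcal P_\Gamma$ the set satisfying both assumptions. There are three main cases.

- **Conventional trials, $\mathbb T=\{1\}$.** Assumption 1 is no restriction. The bias functions of Ruan et al. are $u(d,X)=\mathrm{Cov}(\theta,Y(d)\mid X)/\mathbb E(\theta\mid X)$ and $\delta(X)=u(1,X)-u(0,X)$.
- **Staged enrollment, $\mathbb T=\mathbb N=\{1,2,\dots\}$.** Suppose every stage, including the first, is a prompt drawn independently from one library of times, channels and tasks. Assumption 1 then holds by randomization, provided earlier prompts do not change which prompts a patient would answer.
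- **Continuous monitoring, $\mathbb T=[1,\infty)$.** Each patient has a constant withdrawal hazard $-\log\theta$.

A *design* may invite any number of patients, select them by their covariates, and choose their run-in lengths and treatment probabilities. Every choice may depend on the EMR and on all earlier observations. At most $n$ patients are randomized. We study
$$R_n(\mathbb T,\Gamma)=\inf_{\text{design},\,\hat\tau}\ \sup_{P\in\mathcal P_\Gamma}\mathbb E_P(\hat\tau-\tau)^2 .$$
The designs of Ruan et al. belong to the case $\mathbb T=\{1\}$.

## 3 THE PROMISE OF RANDOMIZED RUN-IN PERIODS

Patients treated after a run-in of length $s$ reveal $\mathbb E[\theta^sY(1)]$. We need the value of this function at $s=0$. Below, $ds$ denotes counting measure or Lebesgue measure on $\mathbb T$, as appropriate.

> **Algorithm 1: Randomized run-in design**
>
> 1. Fix a positive probability density $w$ on $\mathbb T$.
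> 2. Invite $n$ patients at random from the general population, and draw independent run-in lengths $S_i\sim w$.
> 3. Set $Z_i=1\{L_i\ge S_i\}$. If $Z_i=1$, draw $D_i\sim\mathrm{Bernoulli}(1/2)$ and record $Y_i$.

A *filter* is a real function $c$ on $\mathbb T$ with $V(c)=\int c^2/w\,ds<\infty$. By Cauchy–Schwarz, $\int|c|\,ds\le\sqrt{V(c)}$. The *residual* of the filter and the patient weights are
$$g(\theta)=1-\int_{\mathbb T}c(s)\theta^s\,ds,\qquad W_i=\frac{2Z_iD_i\,c(S_i)}{w(S_i)}.$$
For bounded $f$, Assumption 1 gives
$$\mathbb E[W_if(Y_i)]=\mathbb E\big[(1-g(\theta))f(Y(1))\big],\qquad \mathbb E W_i^2\le2V(c).\tag{1}$$
Therefore the estimator
$$\hat\tau_c=\frac12+\frac1n\sum_{i=1}^nW_i\Big(Y_i-\frac12\Big)-\bar Y_0\tag{2}$$
has bias $-\mathbb E[g(\theta)(Y(1)-\frac12)]$, and
$$\mathbb E(\hat\tau_c-\tau)^2\le\frac{(\mathbb E|g(\theta)|)^2}{4}+\frac{V(c)}{2n}+\frac1{4N}.\tag{3}$$

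A good filter makes $g$ small on $[1/\Gamma,1]$ while keeping $V(c)$ moderate. With finitely many stages, the limiting error can be computed exactly.

**Proposition 1 (Error floor with $T$ stages).** *Let $\mathcal T_T$ be the Chebyshev polynomial of degree $T$, and let $\eta_T=1/\mathcal T_T\big(\frac{\Gamma+1}{\Gamma-1}\big)$. Then $R_n(\{1,\dots,T\},\Gamma)\ge\eta_T^2/4$ for all $n$ and $N$, and this bound is the limit as $n\to\infty$.*

In particular, every conventional design has worst-case root mean squared error at least $(\Gamma-1)/\{2(\Gamma+1)\}$, however it adapts eligibility and allocation.

**Remark 1 (An estimable bias bound).** If $g\ge0$ on all of $[0,1]$, then (1) gives $\mathbb E|g(\theta)|=1-\mathbb EW_i$. The bias bound in (3) can then be estimated without Assumption 2. The choice $g(\theta)=1-\theta$ gives the bounds of Manski (1989). The residuals below are also nonnegative, but are far smaller on $[1/\Gamma,1]$.

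## 4 RUN-IN DESIGN STRATEGIES IN TWO SETTINGS

Let $n\ge30$ and $\ell=\log n$. In each setting we specify one density $w$ and a finite list of filters $c_k$, which we describe through their residuals $g_k$. Filter $k$ is intended for a selection strength $\Gamma_k$, which increases with $k$.

### 4.1 Design under Staged Enrollment

After each completed stage, randomize the patient with probability $1/\ell$. Otherwise, start another stage. Thus
$$w(s)=\ell^{-1}\rho^{2(s-1)},\qquad\rho=\sqrt{1-1/\ell}.$$
Put $\mu=\pi^{-1}\log(n/\ell)$. For integers $1\le k<\pi\mu/2$, let $x_k=\pi/2-k/\mu$ and $\Gamma_k=\rho\cot^2(x_k/2)$. Define
$$g_k(\theta)=f_{x_k}(\rho\theta),\qquad f_x(z)=\frac{1+\cosh\!\big(\mu\arccos\big(\frac{1+z}{1-z}\cos x\big)\big)}{1+\cosh(\mu x)}.\tag{4}$$
The filter value $c_k(s)$ is minus the coefficient of $\theta^s$ in $g_k$.

### 4.2 Design under Continuous Monitoring

Put $\varepsilon=1/\log\ell$. Extend the mandatory run-in by an exponential time with mean $\frac12\log\log n$, so that
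$$w(s)=2\varepsilon e^{-2\varepsilon(s-1)}.$$
For $\Lambda,h>0$, define
$$B_{\Lambda,h}(\zeta)=\prod_{j=1}^{\lceil h^{-2}\rceil}\frac{\zeta-\lambda_j}{\zeta+\lambda_j},\qquad\lambda_j=\frac{\Lambda}{\cosh((j-\frac12)h)}.\tag{5}$$
For $1\le k\le\lceil\varepsilon^{-2}\rceil$, let $\Gamma_k=e^{k\varepsilon}$, and take $B=B_{\Lambda,h}$ with $\Lambda=(k+1)\varepsilon$ and $h=2\pi^2/\ell$. The function $B^{-2}$ is the Laplace transform of a positive measure $\omega$ on $[0,\infty)$. Define
$$g_k(\theta)=B(\zeta)^2\int_{[0,1]}e^{-\zeta t}\,\omega(dt),\qquad\zeta=\varepsilon-\log\theta,\tag{6}$$
with $g_k(0)=1$. The first factor makes the residual small. The second cancels all terms that would require a run-in shorter than one unit. Section C gives the filter explicitly.

### 4.3 Estimation and Inference

In either setting, define the computable numbers
$$\sigma_k=\max\Big\{\sup_{1/\Gamma_k\le\theta\le1}g_k(\theta),\ \sqrt{\frac{4V(c_k)+1}{n}}\Big\},$$
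where an empty supremum is zero. An analyst who knows $\Gamma$ uses (2) with the first filter for which $\Gamma_k\ge\Gamma$. The following interval does not require $\Gamma$. We take $n$ even for simplicity.

> **Algorithm 2: Confidence interval without a sensitivity parameter**
>
> 1. Split the invited patients into two halves fixed in advance.
> 2. For each $k$, let $\hat\beta_k$ be one minus the first-half average of the weights from filter $c_k$. Choose $\hat k$ to minimize $(\hat\beta_k)_++\sigma_k$.
> 3. Using filter $c_{\hat k}$ and second-half averages, report
> $$I_n=\Big[\ \overline{WY}-\bar Y_0-\sigma_{\hat k}\sqrt{2/\alpha},\ \ 1-\overline{W(1-Y)}-\bar Y_0+\sigma_{\hat k}\sqrt{2/\alpha}\ \Big].$$

## 5 THEORETICAL INVESTIGATION

Fix $\Gamma>1$. Positive constants $c,C$ and $o(1)$ terms may depend on $\Gamma$ and may change between occurrences. They never depend on $P$ or $N$. Define
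$$\gamma=\frac4\pi\arctan\frac1{\sqrt\Gamma},\qquad r_n(\Gamma)=\begin{cases}(\log n/n)^{\gamma/2},&\mathbb T=\mathbb N,\\[2pt] n^{-1/2}\exp\big\{(2+o(1))\sqrt{\log\Gamma\,\log n/\pi}\big\},&\mathbb T=[1,\infty).\end{cases}$$

The results rest on two matching constructions. Both hold in both settings.

**Lemma 1 (Filters).** *Each $g_k$ is the residual of a filter. It is nonnegative on $[0,1]$, and at most $1$ where $\theta<1/\Gamma_k$. For large $n$, there is a first index $j$ with $\Gamma_j\ge\Gamma$, and $\sum_{k\le j}\sigma_k\le Cr_n(\Gamma)$.*

**Lemma 2 (Undetectable perturbations).** *For large $n$, there is a signed measure $\nu$ on $[1/\Gamma,1]$ with total variation norm $\|\nu\|\le1/2$ such that*
$$\sup_{s\in\mathbb T}\Big|\int\theta^s\,d\nu\Big|\le\frac1{8\sqrt n},\qquad\int d\nu\ge c\,r_n(\Gamma).$$

**Theorem 1 (Staged enrollment).** *For large $n$,*
$$c\Big(\frac{\log n}{n}\Big)^{\gamma}\le R_n(\mathbb N,\Gamma)\le C\Big(\frac{\log n}{n}\Big)^{\gamma}.$$

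**Theorem 2 (Continuous monitoring).** *As $n\to\infty$,*
$$R_n([1,\infty),\Gamma)=\frac1n\exp\Big\{(4+o(1))\sqrt{\frac{\log\Gamma\,\log n}{\pi}}\Big\}.$$

The upper bounds are attained by the designs of Section 4, which invite only $n$ patients. The lower bounds allow unlimited invitations, full adaptivity, and exact knowledge of the law of $(X,Y(0),\theta)$.

**Theorem 3 (Inference without a sensitivity parameter).** *Let $0<\alpha\le1/4$. In either setting:*

1. *For every $P\in\mathcal P$, $\mathbb P(\tau\in I_n)\ge1-\alpha$.*
2. *For every $\Gamma>1$, all $n\ge n_0(\Gamma)$ and every $P\in\mathcal P$,*
$$\mathbb E|I_n|\le C\alpha^{-1/2}\big\{\mathbb P(\theta<1/\Gamma)+r_n(\Gamma)\big\}.$$
3. *For large $n$, any design and interval with coverage $1-\alpha$ on $\mathcal P_\Gamma$ has worst-case expected length at least $c\,r_n(\Gamma)$ on $\mathcal P_\Gamma$.*

The interval thus performs, at the level of rates, as well as if $\Gamma$ were known. It remains valid when some patients would never participate, that is, when $\mathbb P(\theta=0)>0$.

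Our last result relaxes Assumption 1 in two directions.

**Theorem 4 (Robustness).**

1. *Suppose the law of $(X,Y(0),Y(1),L)$ is within total variation distance $\Delta$ of its law under some $P\in\mathcal P_\Gamma$. Tune the design and filters to $n'=\lfloor\min(n,\Delta^{-2})\rfloor$. If $n'$ is large, the estimator of Section 4.3 has root mean squared error at most $Cr_{n'}(\Gamma)$.*
2. *Suppose Assumption 2 holds, and $\mathbb P(L\ge s\mid X,Y(0),Y(1),\theta)=\theta^{H(s)}$ on $[1,2]$. Here $H$ is unknown, nondecreasing and $\kappa^{-1}$-Lipschitz, with $H(1)=1$ and $H(2)\ge1+\kappa$ for a given $\kappa\in(0,1]$. Under Algorithm 1 with $w$ uniform on $[1,2]$, there is an estimator with mean squared error at most $Cn^{-c}$, where $c,C>0$ depend only on $\Gamma$ and $\kappa$.*

Under continuous monitoring, part 1 says that a violation of size $\Delta$ causes an error of only $\Delta^{1-o(1)}$. Part 2 covers the mixed proportional hazards model, and allows early withdrawal to be much heavier than late withdrawal.

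**Remark 2 (Low response rates).** Suppose $\theta\in[\bar\theta/\Gamma,\bar\theta]$ for a known $\bar\theta$, and the cap on randomized patients is imposed in expectation. Theorems 1 and 2 still hold, however small $\bar\theta$ is.

For the upper bound, replace invitation $i$ by a Poisson number of invitations with mean $\bar\theta^{-S_i}$, all with run-in $S_i$, and sum their terms in (2). Given $S_i$, the number who enroll is Poisson with mean at most one. Hence (3) holds with $g(\theta/\bar\theta)$ in place of $g(\theta)$ and $V(c)/n$ in place of $V(c)/(2n)$. For the lower bound, multiply $\theta$ by $\bar\theta$ in Section A, which leaves (7) unchanged. This extension treats invitations as free and uses a very large number of them.

**Remark 3 (The concurrent controls).** Replace $D_i$ by $1-D_i$ in Algorithm 2. Under Assumption 1, the resulting interval contains zero with probability at least $1-\alpha$. This tests the extrapolation on the control arm, where the EMR supplies the true answer.

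## 6 A NUMERICAL ILLUSTRATION

Table 1 evaluates Proposition 1 and Theorem 1. All numbers in this section come from the formulas, not from simulation.

| $\Gamma$ | Conventional trial | Two stages | Three stages | Exponent $\gamma$ |
|---|---|---|---|---|
| 2 | 0.167 | 0.029 | 0.005 | 0.784 |
| 3 | 0.250 | 0.071 | 0.019 | 0.667 |
| 5 | 0.333 | 0.143 | 0.056 | 0.535 |
| 10 | 0.409 | 0.252 | 0.137 | 0.390 |

*Table 1: Limiting minimax root mean squared error $\eta_T/2$ for $T=1,2,3$, and the exponent for unlimited stages.*

The gain does not require an enormous trial. For $\Gamma=3$ and two stages, take $w=(4/7,3/7)$ and $c=(24/7,-18/7)$. Then $|g|\le1/7$ on $[1/3,1]$ and $V(c)=36$. By (3), the mean squared error is at most $1/196+18.25/n$. Once $n\ge318$, this is below the worst-case error of every conventional trial of any size. At $n=5000$, the root mean squared error is at most $0.094$, compared with the conventional floor of $0.25$.

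## 7 DISCUSSION

Broadening eligibility corrects the selection that the covariates record. We have shown that randomizing the run-in can correct unrecorded selection too, provided that this selection can be repeated.

The results have limits. A one-time barrier that the run-in does not reproduce falls outside Assumption 1. Passing the test in Remark 3 does not prove the assumption for the treated outcome. The subpolynomial factor in Theorem 2 can be large at practical sample sizes, and we have not optimized constants. Finally, the exponent in Theorem 4(2) is not claimed to be sharp. The minimax rate under an unknown time trend remains open.

## References

Alho, J. M. (1990). "Adjusting for nonresponse bias using logistic regression," *Biometrika*, 77.

Batenkov, D., Demanet, L., and Mhaskar, H. N. (2019). "Stable soft extrapolation of entire functions," *Inverse Problems*, 35.

Behaghel, L., Crépon, B., Gurgand, M., and Le Barbanchon, T. (2015). "Please call again: Correcting nonresponse bias in treatment effect models," *Review of Economics and Statistics*, 97.

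Brown, H. J. and Grabovsky, Y. (2024). "On feasibility of extrapolation of completely monotone functions," arXiv:2401.15178.

Chassang, S., Padró i Miquel, G., and Snowberg, E. (2012). "Selective trials: A principal-agent approach to randomized controlled experiments," *American Economic Review*, 102.

Cook, J. R. and Stefanski, L. A. (1994). "Simulation-extrapolation estimation in parametric measurement error models," *Journal of the American Statistical Association*, 89.

Dahabreh, I. J. et al. (2023). "Sensitivity analysis using bias functions for studies extending inferences from a randomized trial to a target population," *Statistics in Medicine*, 42.

Davezies, L., D'Haultfœuille, X., and Laage, L. (2021). "Identification and estimation of average marginal effects in fixed effects logit models," arXiv:2105.00879.

Demanet, L. and Townsend, A. (2019). "Stable extrapolation of analytic functions," *Foundations of Computational Mathematics*, 19.

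DiNardo, J., Matsudaira, J., McCrary, J., and Sanbonmatsu, L. (2021). "A practical proactive proposal for dealing with attrition," *Journal of Labor Economics*, 39.

Epanomeritakis, A. and Viviano, D. (2025). "Learning what to learn: Experimental design when combining experimental with observational evidence," arXiv:2510.23434.

Kumar, A. (2026). "When can zero-noise extrapolation be trusted? Certify-or-refuse bounds and a sub-native no-go theorem," arXiv:2610.28705.

Lancaster, T. (1979). "Econometric methods for the duration of unemployment," *Econometrica*, 47.

Manski, C. F. (1989). "Anatomy of the selection problem," *Journal of Human Resources*, 24.

Mogstad, M., Santos, A., and Torgovitsky, A. (2018). "Using instrumental variables for inference about policy relevant treatment parameters," *Econometrica*, 86.

Mohammadipour, P. and Li, X. (2025). "Direct analysis of zero-noise extrapolation," arXiv:2502.20673.

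Newman, D. J. (1964). "Rational approximation to $|x|$," *Michigan Mathematical Journal*, 11.

Nie, X., Imbens, G., and Wager, S. (2021). "Covariate balancing sensitivity analysis for extrapolating randomized trials across locations," arXiv:2112.04723.

Pablos-Méndez, A., Barr, R. G., and Shea, S. (1998). "Run-in periods in randomized trials," *JAMA*, 279.

Politz, A. and Simmons, W. (1949). "An attempt to get the 'not at homes' into the sample without callbacks," *Journal of the American Statistical Association*, 44.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). "Sample complexity of population recovery," *Conference on Learning Theory*.

Polyanskiy, Y. and Wu, Y. (2019). "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

Ransford, T. (1995). *Potential Theory in the Complex Plane*, Cambridge University Press.

Rosenman, E. T. R. and Miratrix, L. (2022). "Designing experiments toward shrinkage estimation," arXiv:2204.06687.

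Ruan, X., Wang, J., Wang, Y., and Wei, W. (2024). "Electronic medical records assisted digital clinical trial design," *AISTATS*, PMLR 238.

Stein, E. M. (1993). *Harmonic Analysis*, Princeton University Press.

Temme, K., Bravyi, S., and Gambetta, J. M. (2017). "Error mitigation for short-depth quantum circuits," *Physical Review Letters*, 119.

Wu, M. C. and Carroll, R. J. (1988). "Estimation and comparison of changes in the presence of informative right censoring by modeling the censoring process," *Biometrics*, 44.

---

# Supplementary Materials

## A A two-point construction and proof of Proposition 1

Let $\nu$ be a signed measure on $[1/\Gamma,1]$ with $\|\nu\|\le1$. Write $\delta_t$ for the unit mass at $t$, and put
$$G=|\nu|+(1-\|\nu\|)\delta_1,\quad\chi=\frac{d\nu}{dG},\quad F(s)=\int\theta^s\,d\nu,\quad m(s)=\int\theta^s\,dG.$$
Then $G$ is a probability measure and $|\chi|\le1$.

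Define $P_\pm\in\mathcal P_\Gamma$ as follows. Draw $\theta\sim G$. Given $\theta$, let $L$ be exponential with rate $-\log\theta$, with $L=\infty$ if $\theta=1$. Independently, let $Y(1)$ be Bernoulli with mean $(1\pm\chi(\theta))/2$. Give $(X,Y(0))$ any fixed law, independent of everything else. Then $\tau_+-\tau_-=F(0)$.

The law of $(X,Y(0),\theta,L)$ is the same under $P_+$ and $P_-$. Consider a patient who is treated at time $s$. Patients are independent, and the history depends on this patient's $(\theta,L,Y(1))$ only through the event $L\ge s$. Given the history, the outcome is therefore
$$\mathrm{Bernoulli}\Big(\frac12\pm\frac{F(s)}{2m(s)}\Big).\tag{7}$$
This patient's $L$ is never used again.

The observed data of any design can thus be generated in two steps. First draw the EMR, all covariates, control outcomes and withdrawal times, and the design's randomization, from their common law. Then draw the at most $n$ treated outcomes sequentially from (7).

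**Proof of Proposition 1.** Let
$$g(\theta)=\eta_T\,\mathcal T_T\Big(\frac{\Gamma+1-2\Gamma\theta}{\Gamma-1}\Big).$$
This polynomial has degree $T$ and $g(0)=1$, so it is the residual of a filter on $\{1,\dots,T\}$. Also $|g|\le\eta_T$ on $[1/\Gamma,1]$. By (3), $R_n\le\eta_T^2/4+O(1/n)$.

For the lower bound, take the points $1/\Gamma=\theta_0<\dots<\theta_T=1$ at which $g(\theta_j)=(-1)^j\eta_T$. The Lagrange weights $p_j=\prod_{i\ne j}\theta_i/(\theta_i-\theta_j)$ have sign $(-1)^j$. They satisfy $\sum_jp_jq(\theta_j)=q(0)$ for every polynomial $q$ of degree at most $T$. Taking $q=g$ gives $\eta_T\sum_j|p_j|=1$.

Hence $\nu=\eta_T\sum_jp_j\delta_{\theta_j}$ has $\|\nu\|=1$, $F(0)=\eta_T$ and $F(1)=\dots=F(T)=0$. By (7), the data have the same law under $P_+$ and $P_-$. The two targets differ by $\eta_T$, so one of the two risks is at least $\eta_T^2/4$. ∎

## B Proof of Lemmas 1 and 2 under staged enrollment

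Put $x_*=2\arctan\Gamma^{-1/2}\in(0,\pi/2)$. Then
$$\cos x_*=\frac{\Gamma-1}{\Gamma+1},\qquad e^{-\mu\pi/2}=\sqrt{\ell/n},\qquad e^{-\mu x_*}=r_n(\Gamma).$$

**Proof of Lemma 1.** The cosine maps the strip $|\mathrm{Re}\,\xi|<\pi/2$ onto the right half-plane, and identifies only $\xi$ with $-\xi$. Since $\cosh(\mu\xi)$ is even, it is a holomorphic function of $\cos\xi$; the singularity at $\cos\xi=1$ is removable. For $0<x<\pi/2$, the map $z\mapsto\frac{1+z}{1-z}\cos x$ sends the unit disc to the right half-plane. So $f_x$ is holomorphic on the disc and real on $(-1,1)$, with $f_x(0)=1$ and
$$|f_x(z)|\le\frac{1+\cosh(\mu\pi/2)}{1+\cosh(\mu x)}\le4\sqrt{n/\ell}\;e^{-\mu x}.$$

For $0\le z\le\tan^2(x/2)$, the arccosine in (4) lies in $[0,x]$, so $0\le f_x(z)\le1$. For $\tan^2(x/2)\le z<1$, it is purely imaginary, so
$$0\le f_x(z)\le\frac2{1+\cosh(\mu x)}\le\min(1,4e^{-\mu x}).$$
Thus $0\le g_k\le1$ on $[0,1]$, and $g_k\le4e^{-\mu x_k}$ on $[1/\Gamma_k,1]$.

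Write $f_{x_k}(z)=1+\sum_{s\ge1}a_sz^s$, so that $c_k(s)=-a_s\rho^s$. Parseval's identity gives
$$V(c_k)=\ell\rho^2\sum_{s\ge1}a_s^2\le16ne^{-2\mu x_k}.$$
Since $1/n\le e^{-2\mu x_k}$, it follows that $\sigma_k\le9e^{-\mu x_k}$.

The condition $\Gamma_k\ge\Gamma$ is equivalent to $x_k\le2\arctan\sqrt{\rho/\Gamma}$, and this threshold lies in $[x_*-2/\ell,x_*]$. For large $n$, the first such index $j$ therefore exists, and $x_j\ge x_*-2/\ell-1/\mu$. The bounds $9e^{-\mu x_k}$ increase geometrically with ratio $e$, and $\mu\le\ell/\pi$. Hence $\sum_{k\le j}\sigma_k\le Ce^{-\mu x_*}$. ∎

For Lemma 2 we use van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2). Let $\varphi$ be real and smooth on an interval $I$, with $|\varphi^{(p)}|\ge\lambda>0$. Suppose that $p=2$, or that $p=1$ and $\varphi'$ is monotone. Then, for smooth $a$ and an absolute constant $C$,
$$\Big|\int_Ie^{i\varphi}a\Big|\le C\lambda^{-1/p}\Big(\sup_I|a|+\int_I|a'|\Big).$$

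**Proof of Lemma 2.** *Step 1: A contour identity.* Write $v=\cos x_*\in(0,1)$. On the strip $0\le\mathrm{Re}\,\xi\le\pi/2$, define
$$z(\xi)=\frac{\cos\xi-v}{\cos\xi+v},\qquad\Phi(\xi)=\frac{(\xi-\pi/2)e^{\xi^2}}{\xi-x_*}.$$
Since $\mathrm{Re}\cos\xi\ge0$ on this strip, $z$ is holomorphic and $|z|\le1$. Also $z(x_*)=0$. On the two boundary lines,
$$z(iy)\in[1/\Gamma,1),\qquad z(\pi/2+iy)=-e^{i\psi(y)},\quad\psi(y)=2\arctan\frac{\sinh y}{v}.$$

Let $\nu_0$ be the image of the signed measure $\mathrm{Re}\{e^{-i\mu y}\Phi(iy)\}\,dy$ under $y\mapsto z(iy)$. Then $\|\nu_0\|\le C$.

For an integer $s\ge0$, apply the residue theorem to $z(\xi)^se^{-\mu\xi}\Phi(\xi)$ on the strip. The horizontal sides vanish in the limit because of the factor $e^{\xi^2}$. The pole at $x_*$ is cancelled when $s\ge1$. Taking real parts gives
$$\int\theta^s\,d\nu_0=(-1)^se^{-\mu\pi/2}\,\mathrm{Re}\,J_s+1\{s=0\}\,2\pi\Big(\frac\pi2-x_*\Big)e^{x_*^2-\mu x_*},\tag{8}$$
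where
$$J_s=\int_{\mathbb R}e^{i\varphi(y)}a(y)\,dy,\qquad\varphi(y)=s\psi(y)-\mu y,\qquad a(y)=\Phi(\pi/2+iy).$$

*Step 2: $\sup_s|J_s|\le C\mu^{-1/2}$.* The amplitude satisfies $|a(y)|\le C|y|e^{-y^2}$ and $|a'(y)|\le C(1+y^2)e^{-y^2}$. Differentiation gives
$$\psi'(y)=\frac{2v\cosh y}{v^2+\sinh^2y},\qquad\psi''(y)=-\frac{2v\sinh y\,(2-v^2+\sinh^2y)}{(v^2+\sinh^2y)^2}.$$
Thus $\psi'$ is monotone on each half-line, $0<\psi'\le2/v$, and $|\psi''(y)|\ge2v|\sinh y|/\cosh^2y$.

If $s\le\mu v/4$, then $|\varphi'|\ge\mu/2$. The case $p=1$, applied on each half-line, gives $|J_s|\le C/\mu$.

If $s>\mu v/4$, apply the case $p=2$ on the following pieces.

- On $\pm[2^{-j-1},2^{-j}]$ with $j\ge0$, we have $|\varphi''|\ge c\mu2^{-j}$. The contribution is at most $C\mu^{-1/2}2^{-j/2}$.
- On $\pm[j,j+1]$ with $j\ge1$, we have $|\varphi''|\ge c\mu e^{-j}$. The contribution is at most $C\mu^{-1/2}j^2e^{j/2-j^2}$.

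Both series converge, which proves the claim.

*Step 3: Scaling.* Since $\mu\ge c\ell$, equation (8) gives
$$\sup_{s\ge1}\Big|\int\theta^s\,d\nu_0\Big|\le C\sqrt{\frac{\ell}{n\mu}}\le\frac C{\sqrt n}.$$
Since $x_*<\pi/2$, it also gives $\int d\nu_0\ge ce^{-\mu x_*}$ for large $n$. A sufficiently small constant multiple of $\nu_0$ has all the required properties. ∎

## C Proof of Lemmas 1 and 2 under continuous monitoring

Both bounds come from the rational function (5). Write $B=B_{\Lambda,h}$ and $A=2\sum_j\lambda_j$. Let $a_j$ be the residue of $1/B$ at $\lambda_j$, and put $b(t)=\sum_ja_je^{-\lambda_jt}$ for $t\in\mathbb R$.

**Lemma 3.** *The following hold with absolute constants, parts 2 and 3 for small $h$.*

1. *$B(\zeta)=1-\int_0^\infty b(t)e^{-\zeta t}dt$ for $\mathrm{Re}\,\zeta\ge0$. Moreover $\int_0^\infty b^2=A$, and $|b(t)|\le A$ for $t\ge0$.*
2. *$A=\Lambda\{\pi/h+O(1)\}$ and $\sum_j|a_j|\le Ae^{\pi^2/(2h)}$.*
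3. *$|B(\zeta)|\le Ch^{-2}e^{-\pi^2/(2h)}$ for $\Lambda/\cosh\frac1{2h}\le\zeta\le\Lambda$.*

*Proof.* (1) Partial fractions give $1/B(\zeta)=1+\sum_ja_j/(\zeta-\lambda_j)$. Expanding at infinity shows that $b(0)=\sum_ja_j=A$. Since $B(\zeta)=1/B(-\zeta)$, we have $B(\zeta)=1-\sum_ja_j/(\zeta+\lambda_j)$, which is the stated representation.

The identities $B(\lambda_j)=0$ say that $\int_0^\infty bf=f(0)$ for every $f$ in the span of the functions $e^{-\lambda_jt}$. Taking $f=b$ gives $\int_0^\infty b^2=A$. Taking $f=b(t+\cdot)$ and using Cauchy–Schwarz gives $|b(t)|\le A$.

(2) The formula for $A$ follows by comparing the sum with $\int_0^\infty dy/\cosh y=\pi/2$.

Let $\phi(y)=\log\coth(|y|/2)$. This function is positive and decreasing in $|y|$, and
$$\int_0^\infty\phi=2\sum_{i\text{ odd}}i^{-2}=\frac{\pi^2}4.$$
Put $y_j=(j-\frac12)h$. For $\zeta=\Lambda/\cosh x$,
$$\frac{|\zeta-\lambda_j|}{\zeta+\lambda_j}=\Big|\tanh\frac{y_j-x}2\,\tanh\frac{y_j+x}2\Big|=e^{-\phi(x-y_j)-\phi(x+y_j)}.\tag{9}$$
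The points $\pm y_j$ form a grid with spacing $h$. Hence
$$|a_j|=2\lambda_j\prod_{i\ne j}\frac{\lambda_j+\lambda_i}{|\lambda_j-\lambda_i|}\le2\lambda_j\exp\Big\{2\sum_{i\ge1}\phi(ih)\Big\}\le2\lambda_je^{\pi^2/(2h)}.$$

(3) Let $0\le x\le1/(2h)$. If $x$ is a grid point, then $B(\zeta)=0$. Otherwise there are at least $1/(3h^2)$ grid points on each side of $x$, and the $i$-th nearest on either side is within $ih$ of $x$. By (9),
$$-\log|B(\zeta)|\ge\frac2h\int_h^{1/(3h)}\phi\ge\frac{\pi^2}{2h}-2\log\frac1h-C.$$
The last step uses $\phi(y)\le\log(3/y)$ on $(0,1]$ and $\phi(y)\le4e^{-y}$ on $[1,\infty)$. ∎

We need one more observation. The factor $(\zeta+\lambda_j)/(\zeta-\lambda_j)$ is the Laplace transform of the positive measure $\delta_0+2\lambda_je^{\lambda_jt}dt$. A convolution on $[0,\infty)$ of $p$ of these exponentials satisfies
$$\frac{t^{p-1}}{(p-1)!}\le\big(e^{\lambda_{j_1}\cdot}*\dots*e^{\lambda_{j_p}\cdot}\big)(t)\le e^{\Lambda t}\frac{t^{p-1}}{(p-1)!}.\tag{10}$$

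**Proof of Lemma 1.** Take $\Lambda=(k+1)\varepsilon$ and $h=2\pi^2/\ell$. The measure $\omega$ is the convolution of the positive measures just described, each taken twice. Their coefficients $2\lambda_j$ sum to $2A$, so the $p$-th elementary symmetric function of these coefficients is at most $(2A)^p/p!$. By (10),
$$M:=\omega([0,1])\le e^\Lambda\sum_{p\ge0}\frac{(2A)^p}{(p!)^2}\le\exp\{\Lambda+2\sqrt{2A}\}.\tag{11}$$

Write $B^2$ as the Laplace transform of $\delta_0-q(t)\,dt$. On the imaginary axis $|B|=1$, so $|1-B^2|\le2|1-B|$. Plancherel's identity and Lemma 3(1) give $\|q\|_2^2\le4A$.

The convolution of $\delta_0-q(t)\,dt$ with $\omega$ is $\delta_0$. Restricting $\omega$ to $[0,1]$ does not change this convolution on $[0,1]$. Consequently, for $\zeta>0$,
$$B(\zeta)^2\int_{[0,1]}e^{-\zeta t}\,\omega(dt)=1-\int_1^\infty u(s)e^{-\zeta s}ds,\qquad u(s)=\int_{[0,1]}q(s-t)\,\omega(dt).$$
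So $g_k$ is the residual of $c_k(s)=u(s)e^{-\varepsilon s}$. Minkowski's inequality gives $\|u\|_2\le2\sqrt A\,M$, and therefore
$$V(c_k)\le\frac{\|u\|_2^2}{2\varepsilon}\le\frac{2AM^2}{\varepsilon}.$$

Formula (6) shows that $g_k\ge0$. If $0<\theta<1/\Gamma_k$, then $\zeta>\Lambda$. The integral in (6) is then at most $B(\zeta)^{-2}$, so $g_k(\theta)\le1$.

If $1/\Gamma_k\le\theta\le1$, then $\zeta\in[\varepsilon,\Lambda]$. For large $n$ we have $\Lambda/\varepsilon=k+1\le\cosh\frac1{2h}$ for every $k$ in the list. Lemma 3(3) then gives $g_k(\theta)\le C\ell^4n^{-1/2}M$.

By Lemma 3(2), $2A=\Lambda\{\ell/\pi+O(1)\}$. Combining these bounds with (11),
$$\sigma_k\le C\ell^4n^{-1/2}\exp\Big\{\Lambda+2\sqrt{\Lambda(\ell/\pi+C)}\Big\}.$$
The largest $\Gamma_k$ is at least $\ell$, so the index $j$ exists for large $n$. For $k\le j$ we have $\Lambda\le\log\Gamma+2\varepsilon$. Since $\varepsilon\to0$ and $j\ell^4=e^{o(\sqrt\ell)}$, summing over $k\le j$ proves the lemma. ∎

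**Proof of Lemma 2.** Now take $\Lambda=\log\Gamma$ and $h=\pi^2/\ell$. By Lemma 3(2), $A=\Lambda\ell/\pi+O(1)$ and $\sum_j|a_j|\le A\sqrt n$. Define
$$\nu=\frac1{8\Gamma A\sqrt n}\sum_ja_je^{\lambda_j}\,\delta_{\exp(-\lambda_j)}.$$
This measure is supported on $[1/\Gamma,1]$ and has $\|\nu\|\le1/8$. Moreover
$$\int\theta^s\,d\nu=\frac{b(s-1)}{8\Gamma A\sqrt n}.$$
For $s\ge1$, Lemma 3(1) bounds the absolute value by $1/(8\sqrt n)$.

It remains to bound $b(-1)$ from below. The function $1/B$ is the Laplace transform of $\delta_0+b(-t)\,dt$. This measure is therefore the convolution of the measures $\delta_0+2\lambda_je^{\lambda_jt}dt$, each taken once.

The numbers $2\lambda_j$ sum to $A$, and each is at most $2\Lambda$. Choosing distinct indices one at a time shows that their $p$-th elementary symmetric function is at least $(A-2p\Lambda)^p/p!$ whenever $2p\Lambda<A$. Take $p=\lfloor\sqrt A\rfloor$. By (10) and $p!\le e\,p^{p+1/2}e^{-p}$, for large $n$,
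$$b(-1)\ge\frac{(A-2p\Lambda)^p}{p!\,(p-1)!}\ge e^{2p-2}\Big(1-\frac{2\Lambda}p\Big)^p\ge ce^{2\sqrt A}.$$
Thus $\int d\nu\ge n^{-1/2}\exp\{(2+o(1))\sqrt{\Lambda\ell/\pi}\}$. ∎

## D Proof of Theorems 1–3

**Upper bounds in Theorems 1 and 2.** Use the filter $c_j$ of Lemma 1. On $\mathcal P_\Gamma$ we have $0\le g_j(\theta)\le\sigma_j$ almost surely. By (3) and $N\ge n$, the risk is at most $\sigma_j^2\le Cr_n(\Gamma)^2$.

**Lower bounds in Theorems 1 and 2.** Apply Section A to the measure of Lemma 2. Since $G(\{1\})\ge1/2$, we have $m(s)\ge1/2$. Hence $|F(s)/m(s)|\le1/(4\sqrt n)$ on $\mathbb T$.

For $|t|\le1/2$, the Kullback–Leibler divergence between the Bernoulli laws with means $(1\pm t)/2$ is $t\log\frac{1+t}{1-t}\le\frac83t^2$. By (7) and the chain rule, the divergence between the two laws of the data is at most $1/6$, for every design. By Pinsker's inequality, their total variation distance is less than $0.3$.

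Under at least one of $P_\pm$, any estimator therefore errs by at least $F(0)/2$ with probability at least $0.35$. This gives $R_n\ge F(0)^2/16\ge c\,r_n(\Gamma)^2$. ∎

**Theorem 3(1).** Condition on the first half, which fixes $k=\hat k$. Since $g_k\ge0$ and $0\le Y(1)\le1$, equation (1) gives
$$\mathbb E[WY]\le\mathbb EY(1)\le1-\mathbb E[W(1-Y)].$$
Each endpoint of $I_n$ has variance at most $4V(c_k)/n+1/(4N)\le\sigma_k^2$. By Chebyshev's inequality, each falls on the wrong side of $\tau$ with probability at most $\alpha/2$.

**Theorem 3(2).** Put $\beta_k=\mathbb Eg_k(\theta)$ and $\pi_\Gamma=\mathbb P(\theta<1/\Gamma)$, and let $j$ be as in Lemma 1. By (1), $\mathbb E|\hat\beta_k-\beta_k|\le\sigma_k$. The length of $I_n$ is $(1-\overline W+2\sigma_{\hat k}\sqrt{2/\alpha})_+$, so
$$\mathbb E|I_n|\le\mathbb E\beta_{\hat k}+\big(1+2\sqrt{2/\alpha}\big)\mathbb E\sigma_{\hat k}.$$

Lemma 1 gives $\beta_k\le\pi_\Gamma+\sigma_k$ for all $k\ge j$. Let $U=(\hat\beta_j)_++\sigma_j$. Then $\mathbb EU\le\pi_\Gamma+3\sigma_j$, and the choice of $\hat k$ gives $(\hat\beta_{\hat k})_++\sigma_{\hat k}\le U$.

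If $\hat k\ge j$, then $\beta_{\hat k}\le\pi_\Gamma+U$. If $\hat k<j$, then $\beta_{\hat k}\le U+\sum_{k<j}|\hat\beta_k-\beta_k|$. Taking expectations,
$$\mathbb E|I_n|\le C\alpha^{-1/2}\Big(\pi_\Gamma+\sum_{k\le j}\sigma_k\Big).$$
Lemma 1 completes the proof.

**Theorem 3(3).** Use the same $P_\pm$ as in the lower bounds above. Under $P_+$, a valid interval contains both $\tau_+$ and $\tau_-$ with probability at least $1-2\alpha-0.3\ge0.2$. Its expected length is therefore at least $0.2F(0)$. ∎

## E Proof of Theorem 4

**Part 1.** The variance bound in (3) does not use Assumption 1. Under any law, the bias of $\hat\tau_c$ is
$$\frac12+\int c(s)\,\mathbb E\Big[\Big(Y(1)-\frac12\Big)1\{L\ge s\}\Big]ds-\mathbb EY(1).$$
Passing to the nearby law in $\mathcal P_\Gamma$ changes each expectation by at most $\Delta$. For the filter $c_j$ tuned to $n'$, the additional bias is thus at most $\Delta(1+\sqrt{V(c_j)})\le2\sigma_j$, because $\Delta\le1/\sqrt{n'}$. Lemma 1 gives the result.

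**Part 2.** Put $\lambda=-\log\theta$ and $\Lambda=\log\Gamma$. In this proof, let
$$m(t)=\mathbb Ee^{-\lambda t},\qquad F(t)=\mathbb E[Y(1)e^{-\lambda t}].$$
The regression functions of $Z$ and $2ZDY$ on $S$ are $m\circ H$ and $F\circ H$. We call these the observable curves.

*Step 1: Stability.* Suppose the observable curves of two models differ by at most $\epsilon$ on $[1,2]$. Mark the second model with a tilde. We claim that
$$|F(0)-\tilde F(0)|\le C\epsilon^{c}\quad\text{for some }c\in(0,1/2].\tag{12}$$
We may assume that $\epsilon$ is small. Let $d=1-m(1)$, so that $|\tilde d-d|\le\epsilon$. Since $0\le F(0)-F(1)\le d$, and likewise for the second model, the claim holds if $d\le\sqrt\epsilon$. Assume from now on that $d>\sqrt\epsilon$.

Let $q=\mathbb E\lambda\ge d$. For $t\in[0,2]$ we have $-m'(t)\ge q/\Gamma^2$. For complex $t$ with $\mathrm{Re}\,t\ge-1$, we have $|m''(t)|\le q\Lambda\Gamma$ and $|F(t)|\le\Gamma$.

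Put $r_0=\min\{1,1/(2\Lambda\Gamma^3)\}$. On the disc of radius $r_0$ about $t\in[0,2]$, the derivative $m'$ differs from $m'(t)$ by at most $|m'(t)|/2$. So $m$ is injective there, and its image contains the disc of radius $rd$ about $m(t)$, where $r=r_0/(2\Gamma^2)$. These local inverses agree with the real inverse of $m$ on the real axis, and hence with one another.

It follows that $\Psi=F\circ m^{-1}$ is holomorphic and bounded by $\Gamma$ on the complex $rd$-neighborhood of $[m(1+\kappa),1]$. On the real range of $m$ it is 1-Lipschitz, because $0\le F'/m'\le1$. Also $m(1)-m(1+\kappa)\ge\kappa'd$, where $\kappa'=\kappa/\Gamma^2$.

The same statements hold for the second model, and $|\tilde d/d-1|\le\sqrt\epsilon$. For small $\epsilon$, the function
$$f(z)=\Psi(1-dz)-\tilde\Psi(1-dz)$$
is therefore holomorphic and bounded by $2\Gamma$ on the $(r/2)$-neighborhood $\Omega$ of $[0,1+\kappa'/2]$.

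Let $I=[1+\kappa'/4,1+\kappa'/2]$. For $z\in I$, we have $1-dz=m(H(s))$ for some $s\in[1,2]$. Closeness of the observable curves and the Lipschitz bound on $\tilde\Psi$ give $|f(z)|\le2\epsilon$.

The two-constants theorem (Ransford, 1995, §4.3) now gives $|f(0)|\le(2\epsilon)^{c'}(2\Gamma)^{1-c'}$, where $c'>0$ is the harmonic measure of $I$ at $0$ in $\Omega\setminus I$. This number depends only on $\Gamma$ and $\kappa$. Since $f(0)=F(0)-\tilde F(0)$, the claim (12) follows.

*Step 2: Estimation.* The observable curves are $(\Lambda/\kappa)$-Lipschitz. Divide $[1,2]$ into $K=\lceil n^{1/4}\rceil$ equal bins. On each bin, estimate the two curves by $K/n$ times the bin sums of $Z_i$ and $2Z_iD_iY_i$. The largest error $e_n$ satisfies
$$\mathbb Ee_n^2\le C(K^{-2}+K^2/n)\le Cn^{-1/2}.$$

Choose a model in the class whose curves minimize the uniform distance to these estimates, up to $1/n$. The choice can be made measurably from a countable set of models whose curves are dense. Its curves are within $2e_n+1/n$ of the true ones. By (12) and Jensen's inequality, the estimator $\tilde F(0)-\bar Y_0$ has mean squared error at most $Cn^{-c/2}$. ∎
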